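# Statistical lower bounds for monotone, split-invariant price aggregators, with application to the volume-weighted median

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurate a price aggregator can be if it is nondecreasing in the traded prices and unchanged when a trade is split. Suppose first that prices are independent, with an unknown law whose density is bounded below near its median. The Volume-Weighted Median (VWM) is then minimax among all such aggregators, up to universal constants, for every vector of volumes and every confidence level at which the optimal error is small. Hence none of them removes the polynomial term from the heavy-tail bound of Allouche, Echenim, Gobet and Maurice.

Suppose next that prices follow a known regular location model, independent of i.i.d. volumes $V$. We find the exact efficiency bound: the antitonic information (the Fisher information, for log-concave noise) is multiplied by $(\mathbb EV)^2/\mathbb EV^2$. For Pareto-type volumes of exponent $a\in(1,2)$, under a moment condition on the score, the best rate is $n^{1/a-1}$. For Gaussian or Laplace noise and $a>1$, the smallest probability of an error of fixed size is $n^{-a+o(1)}$, which improves on VWM by a power of $n$. Each result extends, with matching bounds, to aggregators in which one unit of volume may count up to $\Lambda$ times as much as another.

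KEYWORDS: price aggregation; order splitting; minimax lower bounds; weighted median; heavy tails

MSC2020: 62C20; 62F12; 62G35; 62P05
JEL: C13; G14

## 1 Introduction

**Context.** A reference price summarizes the prices and volumes $(P_i,V_i)_{i=1}^n$ traded during a short window. Two requirements on such a summary are natural. Raising a traded price should not lower it. Reporting one trade as several smaller trades at the same price should not change it, since traders choose how their orders are divided. We compute the statistical cost of meeting both requirements, on data that contain no manipulation at all.

**State of the art for the methodologies.** The Volume-Weighted Average Price (VWAP) and the Volume-Weighted Median (VWM) meet both requirements. The latter is $\mathrm{WM}(P,V)$, where

$$\mathrm{WM}(p,w):=\inf\Big\{z:\ \sum_i w_i\mathbf 1_{\{p_i\le z\}}\ge\tfrac12\sum_i w_i\Big\}.$$

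[Allouche et al., 2024] observe that both are unstable on cryptocurrency data, whose volumes are heavy-tailed. They propose the Robust Weighted Median (RWM), with weights $\log(1+V/m)$, where $m$ is the median volume. They argue that it combines stability with manipulation resistance. It is, however, sensitive to splitting (Remark 2.3).

Existing optimality results for volume weights compare rules of a prescribed form. [Duffie and Dworczak, 2021], the closest work to ours, show in a strategic model that VWAP is the best *linear unbiased* fixing when splitting cannot be deterred. [Müller et al., 2026] show that liquidity weights maximize the cost of manipulating a weighted median of automated market maker quotes. Neither result excludes a nonlinear, split-invariant rule as accurate as RWM.

**State of the art for statistical analysis.** If $\mathbb EV^\kappa<\infty$ with $\kappa>2$, [Allouche et al., 2024, Theorem 2.3] bound the probability that VWM errs by $x/\sqrt n$ by a quantity of the form

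$$C\big(n^{1-\kappa/2}x^{-\kappa}+e^{-cx^2}\big).\tag{1.1}$$

Logarithmic weights remove the first term. The authors leave the optimality of their bounds open.

Sharp results exist for a *given* weighted sum, for instance [Montgomery-Smith, 1990] for fixed weights and [Kevei and Mason, 2012] for random ones. We seek bounds for *all* monotone, split-invariant rules, and ordinary information bounds cannot supply them. Indeed, when prices are continuous and independent of volumes, the unweighted median is monotone and has Gaussian deviation bounds. It coincides almost surely with the median of the distinct prices, which is split-invariant. Heavy-tailed volumes therefore do harm only when the two requirements are imposed together.

**Contributions.** We obtain three groups of results.

First, for an unknown price law with density bounded below near its median, we find the minimax error up to constants for each vector of volumes, whenever this error is small (Theorem 2.4). VWM attains it, and both terms of (1.1) are unavoidable (Corollary 2.5).

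Second, we let the noise law be known, regular and independent of the volumes. The effective sample size of [Kish, 1965], usually a description of the weighted mean, becomes an exact efficiency bound (Theorem 2.6). For Pareto-type volumes of infinite variance, and a sufficiently integrable score, the rate of VWM cannot be improved (Theorem 2.7). For Pareto-type volumes of finite mean and Gaussian or Laplace noise, we construct a rule that makes large errors much less often than VWM, and prove that its exponent is optimal (Theorem 2.8).

Third, we relax split invariance through a parameter $\Lambda\ge1$ and determine what the relaxation gains in each setting.

The lower bounds combine Le Cam's two-point method with ordered couplings. Two samples may be easy to tell apart, and yet a few large trades can place the sample with the lower center above the other in volume-weighted stochastic order. Bounding differences on increasing events by ordered couplings is classical; see [Strassen, 1965] and [Kamihigashi and Stachurski, 2019]. The work here is to construct the couplings.

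**Organization of the paper.** Section 2 states the results and describes the optimal estimators. Section 3 evaluates the bounds for Pareto volumes, and Section 4 concludes. The proofs are in Appendix A.

## 2 Main theoretical results

### 2.1 Probabilistic setting

**Aggregators.** A *book* is a pair $(p,v)\in\mathbb R^n\times(0,\infty)^n$ of prices (or log-prices) and volumes. An *aggregator* is a real Borel function $T$ on books of all lengths. The two requirements are as follows.

**(M):** $T(p,v)$ is nondecreasing in each $p_i$.

**(S):** $T(p,v)$ depends only on the measure $\sum_iv_i\delta_{p_i}$.

We work with larger classes. Fix $v$ and move the prices from $y$ to $x$. The volumes that cross the level $z$ upward and downward are

$$U(z):=\sum_iv_i\mathbf 1_{\{y_i\le z<x_i\}},\qquad D(z):=\sum_iv_i\mathbf 1_{\{x_i\le z<y_i\}}.$$

**Definition 2.1.** For $\Lambda\ge1$, write $x\succeq_\Lambda y$ if $U(z)\ge\Lambda D(z)$ for all $z$. An aggregator has *amplification at most $\Lambda$* if $x\succeq_\Lambda y$ implies $T(x,v)\ge T(y,v)$. These aggregators form the class $\mathcal T_\Lambda$.

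In words, a volume moving down cannot prevail over $\Lambda$ times that volume moving up across the same levels.

**Proposition 2.2.** *Let $T$ satisfy (M) and (S). If $w(v)$ is a Borel choice of weights with $v_i\le w_i(v)\le\Lambda v_i$, then $(p,v)\mapsto T(p,w(v))$ belongs to $\mathcal T_\Lambda$. In particular, $T\in\mathcal T_1$.*

**Remark 2.3.** The median with weights $\log(1+v/m)$ belongs to no $\mathcal T_\Lambda$, because $\lceil\log_2(1+B)\rceil+1$ trades of volume $m$ outweigh one trade of volume $Bm$.

If $m$ is computed from the book, arbitrarily little volume controls the output. Add $k>n$ trades of volume $\varepsilon/k$ at any one price. Then $m=\varepsilon/k$, the new trades weigh $k\log2$, and the old ones weigh $O(\log k)$. For large $k$, the output is the chosen price. This calculation ignores fees and minimum lot sizes.

**Unknown price law.** Let $\mathcal D(\theta)$ be the set of laws with median $\theta$ and a density that is at least $1$ on $[\theta-\frac14,\theta+\frac14]$. Given the law of $V$, set

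$$\mathcal R_n(t,\Lambda):=\inf_{T\in\mathcal T_\Lambda}\ \sup\ \mathbb P(|T-\theta|>t).$$

The supremum is over $\theta$ and over i.i.d. pairs $(P_i,V_i)_{i\le n}$ for which the conditional law of $P$ given $V$ lies in $\mathcal D(\theta)$. In this model VWM and RWM have the same target $\theta$.

**Known price law.** The second model is the following.

**(H$_f$):** $P_i=\theta+\xi_i$. The $\xi_i$ are i.i.d. and independent of the i.i.d. volumes. Their density $f$ is positive and absolutely continuous on $\mathbb R$, with $I:=\int f'^2/f<\infty$.

We write $\mathbb P_\theta$ for the law of the book and set

$$\mathcal R^f_n(t,\Lambda):=\inf_{T\in\mathcal T_\Lambda}\sup_{\theta\in\mathbb R}\mathbb P_\theta(|T-\theta|\ge t).$$

The aggregator may depend on $n$, $t$, $f$ and the law of $V$.

Let $F$ be the c.d.f. of $f$, let $J=f\circ F^{-1}$, and let $\widehat J$ be the least concave majorant of $J$ on $[0,1]$. Using right derivatives, set

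$$\psi:=-\widehat J'\circ F,\qquad I^*:=\mathbb E\psi(\xi)^2.$$

This is the antitonic information of [Feng et al., 2024]. By their Theorem 2 and equation (18), $\psi$ is the $L^2(f)$ projection of $-f'/f$ onto the cone of nondecreasing functions, and

$$\mathbb E\psi(\xi)=0,\qquad \mathbb E\big[\psi(\xi)\,(-f'/f)(\xi)\big]=I^*\in(0,I].\tag{2.1}$$

Moreover, $I^*=I$ when $f$ is log-concave.

In either model we sometimes assume Pareto-type volumes.

**(H$_a$):** there are $c_1,c_2>0$ such that $c_1y^{-a}\le\mathbb P(V>y)\le c_2y^{-a}$ for all $y\ge1$.

### 2.2 Statistical fluctuations, lower bounds

We begin with fixed volumes $v_1\ge\dots\ge v_n>0$. For an integer $s\ge1$, define

$$S_k:=\sum_{i>k}v_i,\qquad K:=\sum_{i\le s}v_i+\Big(s\sum_{i>s}v_i^2\Big)^{1/2},$$

$$N:=\min\big\{k\in\{1,\dots,n\}:\ \Lambda S_k\sqrt{s/k}\le K\big\},\qquad r:=\min\big(1,\sqrt{s/N}\big).$$

Up to constants, $K$ is the functional that governs the tails of Rademacher sums [Montgomery-Smith, 1990]. The integer $N$ acts as a sample size.

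**Theorem 2.4** (Minimax error for given volumes). *Fix $v$, $s$ and $\Lambda$.*

*(i) Let $0<t\le r/2560$. There are two laws $Q_\pm\in\mathcal D(\theta_\pm)$, depending only on $t$, such that every $T\in\mathcal T_\Lambda$ satisfies*

$$\sum_\pm Q_\pm^{\otimes n}\big(|T(P,v)-\theta_\pm|>t\big)\ge e^{-s}/6400.\tag{2.2}$$

*(ii) If $r\le1/12$, there are weights $v_i\le w_i\le\Lambda v_i$ such that, for all $\theta$ and all independent prices with laws in $\mathcal D(\theta)$,*

$$\mathbb P\big(|\mathrm{WM}(P,w)-\theta|>3r\big)\le2e^{-2s}.\tag{2.3}$$

For $\Lambda=1$, the estimator in (2.3) is VWM for every $s$. It is thus optimal at all these confidence levels simultaneously, up to universal constants in the error and in the level.

**Corollary 2.5** (The polynomial term is unavoidable). *Assume $\mathbb EV<\infty$. There are universal $c,C>0$ such that, for $\Lambda\ge1$ and $1\le x\le c\sqrt n$,*

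$$\mathcal R_n(x/\sqrt n,\Lambda)\ge c\Big(e^{-Cx^2}+\min\big\{1,\ n\,\mathbb P(V>C\Lambda x\sqrt n\,\mathbb EV)\big\}\Big).\tag{2.4}$$

*Under (H$_a$) with $a>2$, in the same range and with constants depending only on the law of $V$,*

$$c'\big(e^{-C'x^2}+\Lambda^{-a}n^{1-a/2}x^{-a}\big)\le\mathcal R_n(x/\sqrt n,\Lambda)\le C'\big(e^{-c'x^2}+\Lambda^{-a}n^{1-a/2}x^{-a}\big).\tag{2.5}$$

To compare with (1.1), take $\Lambda=1$ and $M=3Cx\sqrt n$. Let $V=M$ with probability $M^{-\kappa}$, and $V=1$ otherwise. Then $1\le\mathbb EV\le\mathbb EV^\kappa\le2$, and (2.4) reproduces both terms of (1.1). So no rule satisfying (M) and (S) improves the form of (1.1) uniformly under its moment hypothesis.

We now turn to a known price law. Let $\Phi$ be the standard normal c.d.f. Set $e_\Lambda:=0$ if $\mathbb EV^2=\infty$, and otherwise

$$e_\Lambda:=\sup\Big\{\frac{(\mathbb Ew(V))^2}{\mathbb Ew(V)^2}:\ v\le w(v)\le\Lambda v\text{ for all }v\Big\}.$$

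In particular, $e_1=(\mathbb EV)^2/\mathbb EV^2$ is Kish's factor.

**Theorem 2.6** (Exact efficiency bound). *Assume (H$_f$). For every volume law and all fixed $\Lambda\ge1$ and $x>0$,*

$$\lim_{n\to\infty}\mathcal R_n^f(x/\sqrt n,\Lambda)=2\Phi\big(-x\sqrt{e_\Lambda I^*}\big).\tag{2.6}$$

*If $\mathbb EV^2<\infty$, a single translation-equivariant $T^*\in\mathcal T_\Lambda$ satisfies $\sqrt n(T^*-\theta)\Rightarrow\mathcal N(0,1/(e_\Lambda I^*))$.*

For $\Lambda=1$, the rule $T^*$ is VWAP when $f$ is Gaussian and VWM when $f$ is Laplace. In these models the variances of [Allouche et al., 2024, Theorem 2.2] are therefore exactly optimal under (M) and (S). When $\mathbb EV^2=\infty$, the limit (2.6) equals $1$ and the rate $n^{-1/2}$ is out of reach. The next result identifies the correct rate.

**Theorem 2.7** (Volumes with infinite variance). *Assume (H$_f$) and (H$_a$) with $1<a<2$. Assume also that $\mathbb E|(f'/f)(\xi)|^q<\infty$ for some $q>a/(a-1)$. For any sequence $\Lambda_n\ge1$, set*

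$$\rho_n:=\max\big(n^{-1/2},\ n^{1/a-1}/\Lambda_n\big).$$

*Then $\mathcal R_n^f(t_n,\Lambda_n)\to1$ if $t_n/\rho_n\to0$, and $\mathcal R_n^f(t_n,\Lambda_n)\to0$ if $t_n/\rho_n\to\infty$.*

The moment condition holds for Gaussian, Laplace, logistic and Student noise.

Knowing the noise law does help with rare errors. Under (H$_a$) with $a>1$, one trade holds most of the volume with probability at least $cn^{1-a}$, and VWM then returns the price of that trade. The exponent $1-a$ can be improved by exactly one.

**Theorem 2.8** (Errors of fixed size). *Assume (H$_f$) with centered Gaussian or Laplace noise, and (H$_a$) with $a>1$. For fixed $t>0$ and $\Lambda\ge1$,*

$$\mathcal R_n^f(t,\Lambda)=n^{-a+o(1)}.$$

*The upper bound is achieved by aggregators satisfying (M) and (S).*

| Setting | Quantity | Under (M) and (S) | In $\mathcal T_\Lambda$ |
|---|---|---|---|
| Corollary 2.5, $a>2$ | Polynomial term at error $x/\sqrt n$ | $n^{1-a/2}x^{-a}$ | $\Lambda^{-a}n^{1-a/2}x^{-a}$ |
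| Theorem 2.6, $\mathbb EV^2<\infty$ | Asymptotic variance | $\mathbb EV^2/((\mathbb EV)^2I^*)$ | $1/(e_\Lambda I^*)$ |
| Theorem 2.7, $1<a<2$ | Rate | $n^{1/a-1}$ | $\max(n^{-1/2},n^{1/a-1}/\Lambda)$ |
| Theorem 2.8, $a>1$ | Probability of a fixed error | $n^{-a+o(1)}$ | $n^{-a+o(1)}$ |

Table 1: Best achievable performance, under the assumptions of each statement.

### 2.3 Optimal estimators

Apart from Theorem 2.8, the bounds are attained with weights of the form

$$w_\lambda(v):=\max\{v,\min(\lambda,\Lambda v)\}.\tag{2.7}$$

These weights are linear for small trades, constant for intermediate trades, and linear again for large trades. Similar clipping to a band appears in robust testing [Kassam, 1981].

**Weighted median.** Corollary 2.5 and Theorem 2.7 use the weighted median with $\lambda=\Lambda$, recentered by the median of $f$ in the latter case. To push a median with weights (2.7) outside the range of the existing prices, a trader must add at least $1/\Lambda$ times the existing volume, however the orders are split.

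**Efficient estimator.** Theorem 2.6 uses

$$T^*:=\inf\Big\{z:\ \sum_iw_\lambda(V_i)\,\psi(P_i-z)\le0\Big\},$$

where $\lambda>0$ solves

$$\mathbb E[V(V-\lambda)_+]=\Lambda\,\mathbb E[V(\lambda-\Lambda V)_+].\tag{2.8}$$

A solution exists because the difference of the two sides is continuous, is positive at $0$, and tends to $-\infty$.

**Estimator for rare errors.** Fix integers $m>k_0\ge1/(a-1)$ and write $\bar F=1-F$. For $k_0\le k<m$, let $n_k=n^{k/m}$ and define $z_k$ by $\bar F(z_k)=n_k/n$. Theorem 2.8 uses

$$T^{\min}:=\min_{k_0\le k<m}(Z_k-z_k),\qquad Z_k:=\sup\Big\{z:\sum_{i:\,p_i\ge z}v_i\ge\min\Big(n_k\mathbb EV,\sum_iv_i\Big)\Big\}.\tag{2.9}$$

Here $n$ is a tuning constant fixed in advance, so (M) and (S) hold. To cause an upward error alone, a trade must have both an extreme volume and an extreme price.

## 3 Illustration with Pareto volumes

Let $\mathbb P(V>y)=y^{-a}$ for $y\ge1$. If $a>2$, then $e_1=a(a-2)/(a-1)^2$. For $a=5/2$, solving (2.8) gives $e_1=5/9$, $e_2\approx0.81$ and $e_{10}\approx0.99$. Split invariance thus costs four ninths of the sample, and moderate amplification recovers most of it.

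[Allouche et al., 2024] estimate a volume tail index $1/a\approx0.6$. In the model of Theorem 2.7, the best rate under (M) and (S) is then $n^{-0.4}$. Amplification of order $n^{0.1}$ is necessary and sufficient for the rate $n^{-1/2}$.

## 4 Conclusion

In the models studied here, the polynomial deviations, inflated variance and slow rate of volume-weighted rules are forced by monotonicity and split invariance. A monotone rule that avoids them, as the logarithmically weighted median does, must be sensitive to splitting. The weights (2.7) give the best compromise for a prescribed amplification.

We have not optimized the constants in Theorem 2.4. We have also not determined the exact constant in Theorem 2.7, or the analogue of Theorem 2.6 when noise and volume are dependent.

## References

[Allouche et al., 2024] Allouche, M., Echenim, M., Gobet, E., and Maurice, A.-C. (2024). Statistical error bounds for weighted mean and median, with application to robust aggregation of cryptocurrency data. Version of December 17, 2024.

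[Duffie and Dworczak, 2021] Duffie, D. and Dworczak, P. (2021). Robust benchmark design. *Journal of Financial Economics*, 142:775–802.

[Feng et al., 2024] Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688, version of March 2024.

[Kamihigashi and Stachurski, 2019] Kamihigashi, T. and Stachurski, J. (2019). A unified stability theory for classical and monotone Markov chains. *Journal of Applied Probability*, 56:1–22.

[Kassam, 1981] Kassam, S. A. (1981). Robust hypothesis testing for bounded classes of probability densities. *IEEE Transactions on Information Theory*, 27:242–247.

[Kevei and Mason, 2012] Kevei, P. and Mason, D. M. (2012). The asymptotic distribution of randomly weighted sums and self-normalized sums. arXiv:1206.4085.

[Kish, 1965] Kish, L. (1965). *Survey Sampling*. Wiley.

[Lehmann and Romano, 2005] Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*. Springer, third edition.

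[Montgomery-Smith, 1990] Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522.

[Müller et al., 2026] Müller, S., Moumeni, N., and Messaoudi, A. (2026). Cost of manipulation in AMM-based oracles. arXiv:2606.03548.

[Rio, 2017] Rio, E. (2017). About the constants in the Fuk-Nagaev inequalities. *Electronic Communications in Probability*, 22:1–12.

[Strassen, 1965] Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439.

## A Proofs of main theoretical results

Constants $c,C$ may change from line to line. We use Chernoff's inequality in the following form. Let $\Sigma$ be a sum of independent $[0,M]$-valued variables, and let $0<\eta\le1$. Then $e^{-\eta^2\mu/(3M)}$ bounds $\mathbb P(\Sigma\ge(1+\eta)\mu)$ if $\mathbb E\Sigma\le\mu$, and it bounds $\mathbb P(\Sigma\le(1-\eta)\mu)$ if $\mathbb E\Sigma\ge\mu$.

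### A.1 General facts on ordered books

**Proof of Proposition 2.2.** If $x\succeq_\Lambda y$, then for every $z$,

$$\sum_iw_i\mathbf 1_{\{x_i>z\}}-\sum_iw_i\mathbf 1_{\{y_i>z\}}\ge U(z)-\Lambda D(z)\ge0.$$

The quantile functions of $\sum w_i\delta_{x_i}$ and $\sum w_i\delta_{y_i}$ are therefore ordered step functions on $(0,\sum w_i)$. A common partition of this interval represents the two measures by books with the same volumes and coordinatewise ordered prices. Apply (S), then (M). □

Write $d_{\rm TV}$ for the total variation distance between laws.

**Lemma A.1.** *Under (H$_f$), for $t>0$ and any two random books $(X,V)$ and $(Y,V)$ of length $n$ with common volumes,*

$$\mathcal R_n^f(t/2,\Lambda)\ge1-d_{\rm TV}((X,V),\mathbb P_0)-d_{\rm TV}((Y,V),\mathbb P_t)-\mathbb P(X\not\succeq_\Lambda Y).$$

*Proof.* Call the right side $1-\Delta$. Let $T\in\mathcal T_\Lambda$ and $A=\{(p,v):T(p+jt\mathbf 1,v)\ge jt+t/2\}$. If $(Y,V)\in A$ and $X\succeq_\Lambda Y$, then $(X,V)\in A$. Hence $\mathbb P_t(A)\le\mathbb P_0(A)+\Delta$, that is,

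$$\mathbb P_{jt}\big(T-jt\ge t/2\big)+\mathbb P_{(j+1)t}\big(T-(j+1)t<-t/2\big)\ge1-\Delta.$$

Summing over $0\le j<k$ gives $(k+1)\sup_\theta\mathbb P_\theta(|T-\theta|\ge t/2)\ge k(1-\Delta)$. Let $k\to\infty$. □

Applying $F$ to all prices preserves both $\succeq_\Lambda$ and total variation. When we use this lemma, we therefore construct prices in $(0,1)$, where they are uniform under $\mathbb P_0$.

### A.2 Proof of Theorem 2.4

Write $K=A+\sqrt sR$, with $A=\sum_{i\le s}v_i$ and $R^2=\sum_{i>s}v_i^2$.

**Proof of (2.2).** If $A\ge\sqrt sR$, set $b_i=\mathbf 1_{\{i\le s\}}$. Otherwise set $b_i=\mathbf 1_{\{i>s\}}\sqrt s\,v_i/R$, which is at most $1$ because $sv_{s+1}\le A<\sqrt sR$. In both cases,

$$b\in[0,1]^n,\qquad\sum b_i^2\le s,\qquad\sum v_ib_i\ge\max(K/2,v_1).$$

Divide $[-\frac13,\frac13)$ into four consecutive intervals $I_1,\dots,I_4$ of equal length. Let $Q(d,b)$ be uniform within each of them, with masses

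$$\tfrac14(1-b),\quad\tfrac14(1-d),\quad\tfrac14(1+d),\quad\tfrac14(1+b).$$

Take $d=8t\le r/320$ and $Q_\pm=Q(\pm d,0)$. Their medians are $\theta_\pm=\pm d/(6+6d)$, so $t<|\theta_\pm|<1/12$. Their densities are at least $1$ on the support. Thus $Q_\pm\in\mathcal D(\theta_\pm)$.

Construct independent pairs $(X_i,Y_i)$ as follows.

- With probability $b_i/4$, take $Y_i$ uniform on $I_1$ and $X_i$ uniform on $I_4$. This is an upward move.
- With probability $d/2$, take $Y_i$ uniform on $I_3$. If $i>N$, take $X_i$ uniform on $I_2$, which is a downward move. If $i\le N$, take $X_i=Y_i$.
- Otherwise take $X_i=Y_i$, uniform within $I_1,\dots,I_4$ with the remaining masses $\frac14(1-b_i,\,1-d,\,1-d,\,1)$.

Then $Y_i\sim Q_+$. Also $X_i\sim Q(-d,b_i)$ for $i>N$, and $X_i\sim Q(d,b_i)$ for $i\le N$.

Let $U$ and $D$ be the total volumes of the upward and downward moves. Each upward move crosses every level of $I_2\cup I_3$, and downward moves cross no other level. So $U\ge\Lambda D$ implies $X\succeq_\Lambda Y$.

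We have $\mathbb EU\ge K/8$ and $\operatorname{Var}U\le v_1\mathbb EU\le4(\mathbb EU)^2$. The Paley–Zygmund inequality gives $\mathbb P(U\ge K/16)\ge1/20$. By the definition of $N$, we have $\Lambda\mathbb ED=\Lambda dS_N/2\le K/640$. Markov's inequality gives $\mathbb P(\Lambda D>K/16)\le1/40$. Consequently,

$$\mathbb P\big(T(X,v)\ge T(Y,v)\big)\ge1/40.$$

The density of the law of $X$ with respect to $Q_-^{\otimes n}$ has second moment

$$\prod_i\Big(1+\frac{b_i^2}2+\frac{2d^2}{1-d^2}\mathbf 1_{\{i\le N\}}\Big)\le e^{s/2+3Nd^2}\le e^s.$$

Let $\delta$ be the larger of $Q_+^{\otimes n}(T\le0)$ and $Q_-^{\otimes n}(T>0)$. By the Cauchy–Schwarz inequality,

$$\tfrac1{40}\le\mathbb P(T(Y,v)\le0)+\mathbb P(T(X,v)>0)\le\delta+\sqrt{e^s\delta}\le2\sqrt{e^s\delta}.$$

Hence $\delta\ge e^{-s}/6400$. Since $|\theta_\pm|>t$, this proves (2.2). □

**Proof of (2.3).** Here $N\ge144$. Set $k=N-1$, $\lambda=\Lambda S_k/k$, $u_i=\min(\lambda,\Lambda v_i)$ and $w_i=\max(v_i,u_i)$.

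If $\Lambda v_k\ge\lambda$, then $u_i=\lambda$ for all $i\le k$. Otherwise $u_i=\Lambda v_i$ for all $i>k$. Either way $\|u\|_1\ge\lambda k=\Lambda S_k$, and so $\|u\|_2^2\le\lambda\|u\|_1\le\|u\|_1^2/k$. The minimality of $N$ gives $K<\Lambda S_k\sqrt{s/k}$. With $t=3r\le1/4$, it follows that

$$K+\sqrt s\|u\|_2\le2\sqrt{s/k}\,\|u\|_1\le t\|w\|_1.\tag{A.1}$$

Let $B_i=\mathbf 1_{\{P_i>\theta+t\}}$, so that $\mathbb EB_i\le\frac12-t$. Then

$$\{\mathrm{WM}(P,w)>\theta+t\}\subset\Big\{\sum w_i(B_i-\mathbb EB_i)\ge t\|w\|_1\Big\}.\tag{A.2}$$

Put $\tilde w_i=u_i$ for $i\le s$ and $\tilde w_i=w_i$ for $i>s$. Then $\|w-\tilde w\|_1\le A$ and $\|\tilde w\|_2\le\|u\|_2+R$. By (A.1), the event on the right of (A.2) implies $\sum\tilde w_i(B_i-\mathbb EB_i)\ge\sqrt s\|\tilde w\|_2$. Hoeffding's inequality bounds its probability by $e^{-2s}$. The same argument with $B_i=\mathbf 1_{\{P_i<\theta-t\}}$ handles the other side. □

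### A.3 Proof of Corollary 2.5

**Proof of (2.4).** Let $t=x/\sqrt n\le1/2560$. The laws $Q_\pm$ do not depend on the volumes, so we may integrate (2.2) over the volumes.

With $s=\lceil(2560x)^2\rceil$, the bound $N\le n$ gives $r\ge2560t$ for every $v$. This yields the exponential term.

For the other term, note that for any $M>0$,

$$\mathbb P\Big(\exists i:\ V_i>M,\ \sum_{j\ne i}V_j\le2n\mathbb EV\Big)\ge\tfrac12\mathbb P(\max_iV_i>M)\ge\tfrac14\min\{1,n\mathbb P(V>M)\}.\tag{A.3}$$

Indeed, given the first index $i$ with $V_i>M$, the other volumes have conditional means at most $\mathbb EV$, and Markov's inequality applies.

Take $s=1$, $k=\lfloor(2560t)^{-2}\rfloor$ and $M=10^4\Lambda nt\,\mathbb EV$. We have $k^{-1/2}\le5000t$. On the event in (A.3), the sorted volumes therefore satisfy $\Lambda S_1k^{-1/2}\le M\le K$. Hence $N\le k$ and $r\ge2560t$. Applying (2.2) on this event proves (2.4). □

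**Proof of (2.5).** The lower bound follows from (2.4) and (H$_a$). For the upper bound, use the median with weights

$$W_i=w_\Lambda(V_i)/\Lambda=\min(V_i,1)+(V_i-\Lambda)_+/\Lambda.\tag{A.4}$$

Let $\mu=\mathbb E\min(V,1)$ and $\eta_i=B_i-\mathbb E[B_i\mid V_i]$, with $B_i$ as in (A.2). By Hoeffding's inequality, outside an event of probability $2e^{-cx^2}$,

$$\sum W_i\ge n\mu/2\qquad\text{and}\qquad\sum\min(V_i,1)\eta_i\le nt\mu/4.$$

By (A.2), applied conditionally on the volumes, an upward error then requires $\sum(V_i-\Lambda)_+\eta_i\ge y:=\Lambda nt\mu/4$.

Some $V_i$ exceeds $y$ with probability at most $Cny^{-a}$. The truncated variables $Z_i=(V_i-\Lambda)_+\mathbf 1_{\{V_i\le y\}}\eta_i$ are centered, with $\mathbb EZ^2\le\mathbb EV^2$ and $\mathbb E|Z|^{a+1}\le Cy$. For centered i.i.d. variables and $\kappa>2$, the Fuk–Nagaev inequality [Rio, 2017] states that

$$\mathbb P\Big(\sum Z_i\ge y\Big)\le C_\kappa\,n\,\mathbb E|Z|^\kappa y^{-\kappa}+\exp\big(-c_\kappa y^2/(n\mathbb EZ^2)\big).$$

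With $\kappa=a+1$, this is at most $Cny^{-a}+e^{-cx^2}$. Finally, $ny^{-a}=C\Lambda^{-a}n^{1-a/2}x^{-a}$. Downward errors are treated identically. □

### A.4 Proof of Theorem 2.6

Let $\ell(u)=u_+-\Lambda u_-$. This function is positively homogeneous, and $\ell(u+u')\ge\ell(u)+u'$ for $u'\ge0$. We shall shift a trade of volume $v$ in proportion to a factor $h(v)$.

**Step 1: choice of $h$.** Fix $\eta>0$. We claim that there are a bounded function $h\ge0$ and $M<\infty$ such that, with $\bar V=\min(V,M)$,

$$h(v)\ge1\ \text{ for }v>M,\qquad\|h(V)\|_2\le\sqrt{e_\Lambda}+\eta,\qquad\mathbb E[\bar V\ell(h(V)-1)]\ge0.\tag{A.5}$$

Suppose first that $\mathbb EV^2<\infty$. Let $h_0=w_\lambda/\lambda$, with $\lambda$ as in (2.8). That equation can be written either as $\mathbb E[V\ell(h_0-1)]=0$ or as $\mathbb Ew_\lambda^2=\lambda\mathbb Ew_\lambda$. The second form gives $\mathbb Eh_0^2=(\mathbb Ew_\lambda)^2/\mathbb Ew_\lambda^2$. The first gives $\mathbb E[w(h_0-1)]\ge0$ whenever $v\le w(v)\le\Lambda v$, and so $(\mathbb Ew)^2\le\mathbb Ew^2\,\mathbb Eh_0^2$. Therefore

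$$e_\Lambda=\mathbb Eh_0^2=(\mathbb Ew_\lambda)^2/\mathbb Ew_\lambda^2.\tag{A.6}$$

Take $h=\min(h_0,M)+\eta$. As $M\to\infty$, the last expectation in (A.5) tends to $\mathbb E[V\ell(h_0+\eta-1)]\ge\eta\mathbb EV>0$. So (A.5) holds for large $M$.

Suppose now that $\mathbb EV^2=\infty$. Choose $v_0$ with $\mathbb P(V>v_0)\le\eta^2/4$, and set

$$h(v)=\mathbf 1_{\{v>v_0\}}\Big(1+\frac{\eta\min(v,M)}{2\|\bar V\|_2}\Big).$$

Then $\|h(V)\|_2\le\eta$. The last expectation in (A.5) is at least $\frac\eta2(\|\bar V\|_2-v_0^2/\|\bar V\|_2)-\Lambda v_0$, which tends to infinity with $M$. This proves the claim.

**Step 2: the coupling.** The functions $J$ and $\widehat J-J$ are nonnegative and absolutely continuous. They vanish at $0$ and $1$ and have square-integrable derivatives. We can thus choose nonnegative $G_0,G_1\in C_c^\infty(0,1)$ with

$$\|G_0'-J'\|_2\le\eta,\qquad\|G_1'-(\widehat J-J)'\|_2\le\eta.$$

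Set $G=G_0+G_1$, $H(v,z)=h(v)G(z)+\eta z(1-z)$ and $t=2x/\sqrt n$.

For large $n$, the maps $z\mapsto z-tH(V_i,z)$ and $z\mapsto z-tG_0(z)$ are c.d.f.s on $[0,1]$ with densities in $[\frac12,2]$. Let $X_i$ and $Y_i$ be their respective inverses at $\zeta_i$, where the $\zeta_i$ are i.i.d. uniform and independent of the volumes.

Given $V_i$, trade $i$ crosses $z$ upward with probability $t(H-G_0)_+$ and downward with probability $t(H-G_0)_-$. A downward crossing requires $V_i\le M$ and $z\in\mathcal Z:=\operatorname{supp}G_0$. It therefore suffices to consider $z\in\mathcal Z$, where

$$U(z)-\Lambda D(z)\ge\sum_ig_i(z),\qquad g_i(z):=\bar V_i\big(\mathbf 1_{\{Y_i\le z<X_i\}}-\Lambda\mathbf 1_{\{X_i\le z<Y_i\}}\big).$$

We have $H-G_0\ge(h-1)G+\eta z(1-z)$. By (A.5) and the compactness of $\mathcal Z\subset(0,1)$,

$$\mathbb Eg_i(z)=t\,\mathbb E[\bar V\ell(H-G_0)]\ge t\eta z(1-z)\mathbb E\bar V\ge c_0t$$

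for some $c_0>0$. Also $|g_i|\le\Lambda M$ and $\mathbb Eg_i^2\le Ct$. By Bernstein's inequality, for each $z\in\mathcal Z$ we have $\sum g_i(z)\ge c_0x\sqrt n$, except with probability $e^{-c\sqrt n}$.

Take a $1/n$-net of $\mathcal Z$ with at most $n+1$ points $z_j$. For $|z-z_j|\le1/n$, we have $g_i(z)=g_i(z_j)$ unless $\zeta_i$ lies within $2/n$ of one of the two c.d.f. values at $z_j$. The number of such $i$ is binomial with mean at most $8$. It exceeds $n^{1/4}$ with probability at most $Ce^{-n^{1/4}}$. By a union bound, with probability tending to $1$,

$$\inf_{z\in\mathcal Z}\sum_ig_i(z)\ge c_0x\sqrt n-2\Lambda Mn^{1/4}>0.$$

Hence $\mathbb P(X\succeq_\Lambda Y)\to1$.

**Step 3: distances.** The three one-parameter families involved are differentiable in quadratic mean at $t=0$ [Lehmann and Romano, 2005, Section 12.2]. Under $\mathbb P_0$, the log-likelihood ratios of $(X,V)$, $(Y,V)$ and $\mathbb P_t$ therefore have the form

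$$n^{-1/2}\sum_i\sigma(V_i,F(P_i))-\tfrac12\|\sigma\|_2^2+o_{\mathbb P}(1),$$

with $\sigma=-2x\,\partial_zH$, $-2xG_0'$ and $-2xJ'$ respectively.

The likelihood ratios converge jointly in law to lognormal variables of mean $1$, so they are uniformly integrable. The total variation distance between two of these laws thus tends to its Gaussian value $2\Phi(\|\sigma-\tilde\sigma\|_2/2)-1$. Now

$$\|G_0'-J'\|_2\le\eta,\qquad\|\partial_zH\|_2\le(\sqrt{e_\Lambda}+\eta)(\sqrt{I^*}+2\eta)+\eta.$$

Apply Lemma A.1, let $n\to\infty$, and then let $\eta\to0$. This proves the lower bound in (2.6).

**Step 4: attainment.** Let $\mathbb EV^2<\infty$. The function $\psi$ is nondecreasing and takes both signs. So $T^*$ is finite and translation-equivariant, and it belongs to $\mathcal T_\Lambda$ by Proposition 2.2.

Put $\Sigma_n=n^{-1/2}\sum w_\lambda(V_i)\psi(P_i)$. Then $\{T^*<0\}\subset\{\Sigma_n\le0\}\subset\{T^*\le0\}$. Fix $y\in\mathbb R$. Under $\theta=-y/\sqrt n$, Le Cam's third lemma and (2.1) give

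$$\Sigma_n\Rightarrow\mathcal N\big(-yI^*\mathbb Ew_\lambda,\ I^*\mathbb Ew_\lambda^2\big).$$

By (A.6), the probability of $\{\Sigma_n\le0\}$ tends to $\Phi(y\sqrt{e_\Lambda I^*})$. With equivariance, this gives the stated limit law and the upper bound in (2.6). □

### A.5 Proof of Theorem 2.7

**Upper bound.** Let $T$ be the median with weights (A.4), minus the median of $f$. For $t\le1$, Hoeffding's inequality gives, as in (A.2),

$$\mathbb P_\theta(|T-\theta|\ge t\mid V_1,\dots,V_n)\le2\exp\Big(-ct^2\big(\textstyle\sum W_i\big)^2\big/\sum W_i^2\Big).$$

With probability tending to $1$, we have $\sum W_i\ge cn$. Truncation at a large multiple of $n^{1/a}$ and Markov's inequality give $\sum V_i^2=O_{\mathbb P}(n^{2/a})$. Hence $\sum W_i^2\le n+\Lambda_n^{-2}\sum V_i^2=O_{\mathbb P}(n^2\rho_n^2)$, and the error is $O_{\mathbb P}(\rho_n)$ uniformly in $\theta$.

**Lower bound.** Let $t=2t_n$ and $\Lambda=\Lambda_n$. If $t=o(n^{-1/2})$, then $d_{\rm TV}(\mathbb P_0,\mathbb P_t)\to0$, and Lemma A.1 applies with $X=Y$. Passing to subsequences, we may thus assume that

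$$t=\varepsilon n^{1/a-1}/\Lambda,\qquad\varepsilon=\varepsilon_n\to0.$$

Below, $n$ is large and constants depend only on $f$, $q$ and the volume law. Set

$$\beta=1-1/q\in(1/a,1),\qquad\bar u=\min(u,1-u),\qquad L=(\log n)^2,\qquad b(u)=nt\,\bar u^\beta.$$

*Step 1: construction of $Y$.* Since $J'\in L^q$, Hölder's inequality gives $J(u)\le C\bar u^\beta$. The flow $\phi_s(u)=F(F^{-1}(u)+s)$ satisfies $\partial_s\phi_s=J(\phi_s)$. So $s\mapsto\overline{\phi_s(u)}^{\,1/q}$ is $C$-Lipschitz. As $t=o(n^{-1/q})$, we obtain

$$\overline{\phi_s(u)}\le2\max(\bar u,1/n)\qquad\text{for }|s|\le t.\tag{A.7}$$

Under $\mathbb P_t$, the c.d.f. of $F(P_i)$ is $\Gamma=\phi_{-t}$. By (A.7), $0\le u-\Gamma(u)\le Ct\bar u^\beta$ whenever $\bar u\ge1/n$.

We switch this shift off in the tails, at a depth that depends on the volume. Let

$$\delta=\delta(v):=\big(L\max(v,1)/(nt)\big)^{1/\beta}\ge n^{-1/(a\beta)}\ge1/n.$$

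If $\delta\ge1/4$, set $\Gamma_v(u)=u$. Otherwise set $\Gamma_v(u)=u$ on $\{\bar u\le\delta\}$ and $\Gamma_v=\Gamma$ on $\{\bar u\ge2\delta\}$, and interpolate linearly on the two remaining intervals. The slopes there are $1+O(t\delta^{-1/q})=1+o(1)$. So $\Gamma_v$ is a continuous, strictly increasing c.d.f., and for some $C_0\ge1$,

$$0\le u-\Gamma_v(u)\le\frac{C_0b(u)}n\,\mathbf 1_{\{L\max(v,1)<b(u)\}}.\tag{A.8}$$

Define $Y_i=\Gamma_{V_i}^{-1}(\zeta_i)$, with the $\zeta_i$ i.i.d. uniform and independent of the volumes.

The densities $\Gamma_v'$ and $\Gamma'$ agree outside $B=\{\bar u\le2\delta\}$. The slope bound gives $\int_B(\sqrt{\Gamma_v'}-1)^2\le Ct^2\delta^{1-2/q}$. By the Cauchy–Schwarz inequality, (A.7) and Hölder's inequality,

$$\int_B(\sqrt{\Gamma'}-1)^2=\int_{F^{-1}(B)}\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2dy\le\frac{t^2}4\int_{\{\bar u\le4\delta\}}J'^2\le Ct^2\delta^{1-2/q}.$$

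Note that $1-2/q=2\beta-1$ and $0<2-1/\beta<1$. The squared Hellinger distance between the law of $(Y,V)$ and $\mathbb P_t$ is therefore at most

$$Cnt^2\,\mathbb E\,\delta(V)^{2\beta-1}\le CL\,n^{-1}(nt)^{1/\beta}\le CL\,n^{1/(a\beta)-1}\longrightarrow0.$$

Hence $d_{\rm TV}((Y,V),\mathbb P_t)\to0$.

*Step 2: the downward volume.* We shall choose $X_i\ge\zeta_i$. By (A.8), a downward crossing at $z$ then requires

$$L\max(V_i,1)<b(z)\qquad\text{and}\qquad\zeta_i\in(z-C_0b(z)/n,\,z].$$

In particular, $D(z)=0$ if $b(z)\le1$. If $b(z)>1$, this interval lies in $((j-k)/n,j/n]$ for some integers $1\le j,k\le n$ with $b(z)\le k\le(C_0+2)b(z)$. For each pair $(j,k)$, Chernoff's inequality gives

$$\mathbb P\Big(\sum_iV_i\mathbf 1_{\{V_i\le k/L,\ j-k<n\zeta_i\le j\}}\ge2k\mathbb EV\Big)\le e^{-L\,\mathbb EV/3}.$$

There are at most $n^2$ pairs. So for some $C_1\ge1$, with probability tending to $1$,

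$$D(z)\le C_1b(z)\qquad\text{for all }z\in(0,1).\tag{A.9}$$

*Step 3: construction of $X$.* We cover the downward volume by moving a few large trades upward at each scale. For $k\in\mathbb Z$, let

$$E_k=\{u:\ 2^k\le u/(1-u)<2^{k+1}\},\qquad m_k=C_1\Lambda\sup_{E_{k-1}\cup E_k}b.$$

The length $|E_k|$ and the values of $\bar u$ on $E_k$ are of order $2^{-|k|}$, uniformly in $k$. Thus $m_k\le C\varepsilon n^{1/a}2^{-\beta|k|}$. Call $k$ *active* if $m_k\ge1$. If $k$ is not active, $D$ vanishes on $E_k$.

For active $k$, call trade $i$ a *$k$-candidate* if $\zeta_i\in E_{k-1}$ and $V_i>m_k$. Such a trade has $V_i>b(\zeta_i)$, so $Y_i=\zeta_i$ by (A.8). By (H$_a$), the expected number of $k$-candidates is

$$\nu_k=n|E_{k-1}|\,\mathbb P(V>m_k)\ge c\,\varepsilon^{-a}2^{(a\beta-1)|k|}\ge1.$$

Select each $k$-candidate independently with probability $\nu_k^{-3/4}$, and give it a price $X_i$ uniform on $E_{k+1}$. For every unselected trade, set $X_i=\zeta_i$.

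A selected $k$-candidate crosses every level of $E_k$ upward. On (A.9), its volume exceeds $\Lambda D(z)$ throughout $E_k$. The probability that some active $k$ has no selected candidate is at most $\sum_k\exp(-\nu_k^{1/4})$, which tends to $0$. Hence $\mathbb P(X\succeq_\Lambda Y)\to1$.

Finally, the pairs $(V_i,X_i)$ are i.i.d. Their density with respect to the law of $(V_i,\zeta_i)$ is $1+\sum_{k\text{ active}}\alpha_k$, where

$$\alpha_k(v,u)=\nu_k^{-3/4}\mathbf 1_{\{v>m_k\}}\Big(\frac{|E_{k-1}|}{|E_{k+1}|}\mathbf 1_{E_{k+1}}(u)-\mathbf 1_{E_{k-1}}(u)\Big).$$

At most two terms are nonzero at any point. The $\chi^2$ divergence for one trade therefore satisfies

$$n\chi^2\le2n\sum_k\|\alpha_k\|_2^2\le C\sum_k\nu_k^{-1/2}\le C\varepsilon^{a/2}\longrightarrow0.$$

So $d_{\rm TV}((X,V),\mathbb P_0)\to0$, and Lemma A.1 completes the proof. □

### A.6 Proof of Theorem 2.8

Both noise laws are symmetric. For fixed $t>0$ and $z\to\infty$, they satisfy, for some $c>0$,

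$$\bar F(z+2t)=\bar F(z)^{1+o(1)},\qquad\bar F(z+t)\le(1-c)\bar F(z),\qquad\bar F(z-t)\ge(1+c)\bar F(z).\tag{A.10}$$

**Lower bound.** By (A.3), with probability at least $cn^{1-a}$ one volume is at least $\Lambda$ times the sum of the others. Fix such volumes, with the large one first. Let $\bar F(z)=1/(4n)$ and

$$\mathcal X=\{x:\ x_1>z+t,\ |x_i|\le z+t\text{ for }i\ge2\}.$$

We have $x\succeq_\Lambda y$ for all $x\in\mathcal X$ and $y\in-\mathcal X$. So any $T\in\mathcal T_\Lambda$ is either positive on all of $\mathcal X$ or nonpositive on all of $-\mathcal X$. By (A.10),

$$\mathbb P_{-t}(P\in\mathcal X)=\mathbb P_t(P\in-\mathcal X)\ge\tfrac12\bar F(z+2t)=n^{-1+o(1)}.$$

The conditional error probabilities at $\theta=\pm t$ thus sum to at least $n^{-1+o(1)}$. Integrating over the volumes gives $n^{-a+o(1)}$.

**Upper bound.** The estimator (2.9) is translation-equivariant, so take $\theta=0$. Call an event *negligible* if its probability decays faster than every power of $n$. Note that $z_k\to\infty$ for each $k$.

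If $T^{\min}\le-t$, then for some $k$ the volume traded above $z_k-t$ is less than $n_k\mathbb EV$. By (A.10), its mean is at least $(1+c)n_k\mathbb EV$. Cap the volumes at a constant large enough to keep the mean above $(1+c/2)n_k\mathbb EV$. Chernoff's inequality then shows that this event is negligible. The event $\sum V_i<n_{m-1}\mathbb EV$ is negligible for the same reason.

Outside the latter event, $T^{\min}\ge t$ implies that for every $k$ the volume traded at or above $z_k+t$ is at least $n_k\mathbb EV$. Its mean is at most $(1-c)n_k\mathbb EV$. Let $L=(\log n)^2$. By Chernoff's inequality, the trades with $V_i\le n_k/L$ supply that much volume with probability at most $e^{-cL}$. So, up to a negligible event, every $k$ is *served* by a trade with

$$\xi_i\ge z_k\qquad\text{and}\qquad V_i>n_k/L.$$

Since $z_k$ decreases and $n_k$ increases with $k$, the indices served by one trade form an interval. Start at $k_0$, follow a serving trade as far as it serves, and repeat from the next index. This partitions $\{k_0,\dots,m-1\}$ into consecutive blocks $[i_j,l_j]$, $1\le j\le d$, served by distinct trades.

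For a given partition, a union bound over these trades bounds the probability by

$$\prod_{j=1}^dn\bar F(z_{i_j})\,\mathbb P(V>n_{l_j}/L)\le(CL^a)^m\,n^{\frac1m\sum_j(i_j-al_j)}.$$

We have $i_{j+1}=l_j+1$ and $(a-1)l_j\ge(a-1)k_0\ge1$. Therefore

$$\sum_j(i_j-al_j)=k_0-a(m-1)+\sum_{j<d}\big(1-(a-1)l_j\big)\le k_0+a-am.$$

There are at most $2^m$ partitions, so

$$\mathbb P_0(|T^{\min}|\ge t)\le n^{-a+(k_0+a)/m+o(1)}.$$

Since $m$ can be arbitrarily large with $k_0$ fixed, the theorem follows. □
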